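# PAC Identification of Many Good Arms in Any Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the task of returning $k$ of the best $m$ arms of an $n$-armed stochastic bandit, with tolerance $\epsilon$ and mistake probability $\delta$. Roy Chaudhuri and Kalyanakrishnan (2019) posed this problem for fully sequential algorithms. We determine its minimax expected sample complexity **for every number $r$ of adaptive rounds** and all $1\le k\le m\le n/2$, up to constant factors that depend on no parameter, not even $r$. The lower bound corrects their main lower bound and strengthens the corrected bound when rounds are limited. The matching algorithm reaches the sequential optimum in $\max\{3,1+\log^*(n/m)\}$ rounds, whatever $k$ and $\delta$ are.

The results extend to infinite-armed bandits. With $L=\ln(1/\delta)$, finding one arm in a fixed top fraction costs $\Theta(L^2/\epsilon^2)$ samples in one round, $\Theta(L\log^*L/\epsilon^2)$ in two rounds, and $\Theta(L/\epsilon^2)$ in three.

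## 1. Introduction

In a stochastic bandit, an experimenter learns about a collection of unknown reward distributions, called arms, by sampling them. In fixed-confidence pure exploration, the experimenter must name good arms with a prescribed probability and is charged for each sample. The worst-case cost is known for the best arm (Even-Dar et al., 2002; Mannor and Tsitsiklis, 2004) and for the best subset (Kalyanakrishnan and Stone, 2010; Kalyanakrishnan et al., 2012). Both costs grow at least linearly with the number of arms.

The linear growth disappears if any arm in a top fraction is acceptable (Roy Chaudhuri and Kalyanakrishnan, 2017; Aziz et al., 2018). Roy Chaudhuri and Kalyanakrishnan (2019) unified these tasks in the $(k,m,n)$ problem, which asks for any $k$ of the best $m$ among $n$ arms. Ren et al. (2019) gave bounds within a factor $\ln(1/\delta)$ of each other when $k$ is well below $m$. For one arm in the top $\rho$ fraction, Gong and Sellke (2023) came within a factor $\ln(1/\rho)$ of the lower bound.

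These algorithms may wait for feedback arbitrarily often. A laboratory screening compounds, however, can run many assays at once and may have time for only two or three batches. For best-arm and best-subset selection, limited adaptivity is known to cost iterated logarithms of $n$ (Agarwal et al., 2017; Jin et al., 2019). Goyal and Saks (2010) and Cohen-Addad et al. (2020) obtained similar results in noisy query models, and the latter also treat approximate top-$k$ selection at constant confidence. The algorithms in this line of work examine all $n$ arms, so they lose the saving that motivates $(k,m,n)$.

We give the full trade-off between rounds and expected samples for $(k,m,n)$. Table 1 compares it with earlier bounds. Section 2 defines the problem and states the main theorem. Sections 3 and 4 treat finite and infinite instances, and Section 5 concludes.

**Table 1.** Worst-case expected sample complexity, omitting the factor $\epsilon^{-2}$. Here $b=n/m$, $L=\ln(1/\delta)$, and $\ell_j$ is the $j$-fold logarithm. The quantities $M,N,\Phi$ are defined in Section 2.

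| Problem | Rounds | Earlier bounds | This paper, $\Theta(\cdot)$ |
|---|---|---|---|
| $(k,m,n)$ | 1 | – | $N\ln(N/\delta)$ |
| $(k,m,n)$ | 2 | – | $\Phi+N\ell_1(\min\{b,\ln\frac N\delta\})+bL(\log^*M-\log^*(k+b))_+$ |
| $(k,m,n)$ | $r\ge3$ | – | $\Phi+N\ell_{r-1}(\min\{b,\ln\frac N\delta\})$ |
| $(k,m,n)$ | unlimited | $\Omega(k\ln\frac k\delta+bk+bL)$, and $O(k\ln\frac k\delta+bk+bL^2)$ for $k\le m/4$ (Ren et al.) | $\Phi$ |
| $(1,\rho)$, $L\ge1/\rho$ | 2 | – | $\frac L\rho(\ln\frac1\rho+\log^*L)$ |
| $(1,\rho)$, $L\ge1/\rho$ | $r\ge3$ | $O(\frac L\rho\ln\frac1\rho)$ with unlimited rounds (Gong and Sellke) | $\frac L\rho\,\ell_{r-1}(\frac1\rho)$ |

## 2. Problem Definition and Contributions

Each of $n$ arms yields independent rewards from an unknown distribution on $[0,1]$. Arm $i$ has mean $\mu_i$. We write $\mu_{(j)}(A)$ for the $j$-th largest mean in a set $A$, and $\mu_{(j)}$ when $A$ is the set of all arms. Arm $i$ is *$(\epsilon,m)$-optimal* if $\mu_i\ge\mu_{(m)}-\epsilon$.

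**The $(k,m,n)$ problem.** Given $k,m,n,\epsilon,\delta$, an algorithm returns a set $S$ of $k$ distinct arms. It solves the problem if, on every instance, all arms of $S$ are $(\epsilon,m)$-optimal with probability at least $1-\delta$.

**Rounds.** At the start of a round, the algorithm assigns a finite number of pulls to each arm, using its random seed and the rewards from earlier rounds. An $r$-round algorithm always answers after at most $r$ rounds. Let $T_r$ be the infimum, over $r$-round algorithms that solve the problem, of the worst-case expected number of pulls. Let $T_\infty$ be the same quantity without a limit on rounds.

Throughout, we assume
$$1\le k\le m\le n/2,\qquad 0<\epsilon\le1/4,\qquad 0<\delta\le1/10 .$$
This contains the parameter range of the lower bound of Roy Chaudhuri and Kalyanakrishnan (2019). All implied constants are absolute.

For $x\ge1$, put $\ell_0(x)=x$, $\ell_{j+1}(x)=\max\{1,\ln\ell_j(x)\}$, and $\log^*x=\min\{j:\ell_j(x)=1\}$. Let
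$$L=\ln\frac1\delta,\qquad b=\frac nm,\qquad s=m-k+1,\qquad M=\min\{m,k+L\},\qquad N=bM .$$
A random set of $O(N)$ arms contains $k$ of the best $m$ with probability $1-\delta$. Define
$$\Phi=k\ln\frac k\delta+n\ln\frac{m+1}s+\frac{nL}s,\qquad \Gamma=bL\,\big(\log^*M-\log^*(k+b)\big)_+,$$
$$\Psi_1=N\ln\frac N\delta,\qquad \Psi_r=N\,\ell_{r-1}\Big(\min\Big\{b,\ln\frac N\delta\Big\}\Big)\quad(r\ge2).$$

**Theorem 2.1 (Rounds versus samples).** *For every integer $r\ge1$,*
$$T_r=\Theta\Big(\frac{\Phi+\Psi_r+\mathbf 1\{r=2\}\,\Gamma}{\epsilon^2}\Big).$$

We will use three elementary facts:
$$bL\le\Phi,\qquad N\le2\Phi,\qquad \ell_j(cx)\le c\,\ell_j(x)\ \text{ for }c\ge1. \tag{1}$$
The first holds because $s\le m$. The second follows from the first and $\ln\frac{m+1}s\ge\frac k{m+1}$. The third follows by induction on $j$.

Our contributions are as follows.

1. In Section 3.1 we give the lower bound of Theorem 2.1. The terms $\Psi_r$ and $\Gamma$ measure the cost of limited adaptivity and are our main results. The sequential baseline $\Phi$ replaces the bound stated by Roy Chaudhuri and Kalyanakrishnan (2019), which does not hold for all $1<k<m$.
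2. In Section 3.2 we give a matching algorithm for each $r$, and deduce how many rounds the sequential optimum requires.
3. In Section 4 we obtain the corresponding trade-off for infinitely many arms.

## 3. Bounds and Algorithms for Finite Instances

### 3.1 Lower Bound for $r$ Rounds

**Theorem 3.1 (Lower bound).** *Every algorithm that solves $(k,m,n)$ has worst-case expected sample complexity $\Omega(\Phi/\epsilon^2)$. If it uses $r$ rounds, this complexity is also $\Omega(\Psi_r/\epsilon^2)$. If it uses two rounds, it is also $\Omega(\Gamma/\epsilon^2)$.*

Appendix A contains the proof. A correct algorithm must sample the arms it returns heavily, and it must choose the heavily sampled arms before the last round begins. For $\Psi_r$, we show that a small budget leaves too large a probability that this choice misses the good arms. That probability can be exponentially small and still exceed $\delta$, so we control it through a product of truncated likelihood ratios.

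For $\Gamma$, rank the arms by their number of first-round pulls. The first $a$ are all bad with probability $e^{-O(a)}$. On that event the algorithm can afford to test only $e^{O(a)}$ arms heavily. To choose them reliably, it must already have spent $\Omega(bL/\epsilon^2)$ pulls on the ranks between $a$ and $e^{O(a)}$. The number of disjoint ranges of this form gives the $\log^*$ factor.

**Comparison with the earlier bound.** Theorem 3.1 of Roy Chaudhuri and Kalyanakrishnan (2019) states a lower bound of order $\frac n{s\epsilon^2}\ln\big(\binom m{k-1}/\delta\big)$. This agrees with $\Phi/\epsilon^2$ at $k=1$ and at $k=m$. For $k=2$, $n=2m$ and fixed $\epsilon,\delta$, however, it grows like $\ln m$, while both their upper bound and ours stay bounded. The final summation in their proof adds the probabilities of error events that can overlap when $1<k<m$. We do not use that theorem.

The term $n\ln\frac{m+1}s$, which takes the place of the binomial term, appears in an upper bound of Ren et al. (2019) for known $\mu_{(m)}$. A similar term appears in Cohen-Addad et al. (2020).

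### 3.2 An $r$-Round Algorithm for Solving $(k,m,n)$

Set $\alpha=\epsilon/5$ and $\eta=\delta^4$. Every estimate below is an average of fresh samples. By Hoeffding's inequality, an average of $\lceil2t/\beta^2\rceil$ samples overestimates the mean by more than $\beta/2$ with probability at most $e^{-t}$. The same holds for underestimation. We use four subroutines.

**Pool$(g,m')$**, for integers $g\le m'\le m$, returns a uniformly random set $A$ of $\min\{n,\lceil4gn/m'\rceil\}$ arms. Then $|A|\ge2g$, and
$$\Pr\{\mu_{(g)}(A)<\mu_{(m')}\}\le e^{-g}. \tag{2}$$
If $A$ contains every arm, this probability is zero. Otherwise $A$ contains at least $4g$ of the best $m'$ arms in expectation. Chernoff's bound, which remains valid without replacement (Hoeffding, 1963), then gives (2).

**Pick$(A,\beta,\zeta)$** pulls each arm of $A$ exactly $\lceil2\beta^{-2}\ln(2|A|/\zeta)\rceil$ times in one round, and returns the $k$ arms with the highest estimates. With probability at least $1-\zeta$, they all have mean at least $\mu_{(k)}(A)-\beta$.

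**Sieve** is Algorithm 1. It uses the tower-rate elimination of Agarwal et al. (2017) and Jin et al. (2019), with the geometric splitting of tolerance from Median Elimination (Even-Dar et al., 2002). It is allowed to lose some good arms, and it also returns a score $\theta$.

> **Algorithm 1: Sieve$(A,g,h,w,j)$**
>
> **Input:** a set $A$ and positive integers with $h\le g$ and $2g\le w\le|A|$.
>
> Set $A_0=A$, $a_0=|A|$, $\sigma=g-h+1$, and $\lambda_0=\ell_j(a_0/w)$. For $i=1,2,\dots$:
>
> 1. Set $\lambda_i=e^{\lambda_{i-1}}$, $a_i=\max\{w,\lceil a_0/(32^i\lambda_i)\rceil\}$, $\alpha_i=\alpha/2^i$, and $d_i=\lceil\sigma/2^i\rceil$.
> 2. Set $t_i=\ln\frac{8ea_{i-1}}{a_i}+\ln\frac{eg}{d_i}+\frac4{d_i}\ln\frac{2^{i+1}}\eta$.
> 3. Pull each arm of $A_{i-1}$ exactly $\lceil2t_i/\alpha_i^2\rceil$ times. Let $A_i$ be the $a_i$ arms with the highest estimates.
> 4. If $a_i=w$, return $W=A_i$ and the $h$-th highest estimate $\theta$ of this round.

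**Lemma 3.2.** *Sieve uses at most $j$ rounds and*
$$O\Big(\frac{|A|}{\epsilon^2}\Big(\ell_j\Big(\frac{|A|}w\Big)+\ln\frac g\sigma+\frac L\sigma\Big)\Big)$$
*pulls. With probability at least $1-\eta$, both $\mu_{(h)}(W)$ and $\theta$ are at least $\mu_{(g)}(A)-\alpha$, and more than $h-w/8$ arms of $W$ have mean at least $\theta-\alpha$.*

The proof is in Appendix B.

**Probe$(z,m')$**, for $4z\le m'$ and $m/200\le m'\le m$, draws $A=\text{Pool}(4z,m')$ and returns $(W,\theta)=\text{Sieve}(A,4z,2z,8z,r-1)$. By Lemma 3.2 and (1), it uses
$$O\big(\epsilon^{-2}(bz\,\ell_{r-1}(b)+bL)\big) \tag{3}$$
pulls. With probability at least $1-\eta$,
$$\theta\ge\mu_{(4z)}(A)-\alpha\qquad\text{and}\qquad\mu_{(z)}(W)\ge\theta-\alpha. \tag{4}$$

Algorithm 2 uses one large probe to estimate a reference level. Separating this estimate from the testing of candidates is an idea of Ren et al. (2019) and Gong and Sellke (2023). Their algorithms test candidates until enough pass, which a limit on rounds forbids. We instead prepare shortlists of rapidly increasing sizes in parallel, and spend the last round on the smallest one whose score is adequate.

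> **Algorithm 2: Ladder-k-m**
>
> **Case I: $r=1$ or $M<10^4(k+b)$.** Set $g=\min\{m,2\lceil k+L\rceil\}$ and $A=\text{Pool}(g,m)$.
>
> 1. If $r=1$, return $\text{Pick}(A,\alpha,\eta)$.
> 2. Otherwise set $w=\max\{2g,\lceil|A|/\ln(N/\delta)\rceil\}$, obtain $W$ from $\text{Sieve}(A,g,k,w,r-1)$, and return $\text{Pick}(W,\alpha,\eta)$.
>
> **Case II: all other parameters.** Set $m_1=\lceil m/200\rceil$, $z_0=\min\{\lfloor m/4\rfloor,\lceil L\rceil\}$, and $z_1=\lceil k+b\rceil$. Run steps 1 and 2 in parallel within the first $r-1$ rounds.
>
> 1. Set $(W_0,\theta_0)=\text{Probe}(z_0,m)$.
> 2. Prepare the shortlists in one of two ways.
>    - **(a) If $r=2$ or $z_1\ge\ln M$:** while $z_i<\ln M$, define $z_{i+1}=\lceil\min\{e^{z_i},\ln M\}\rceil$. Let $z_J$ be the last term. Set $(W_i,\theta_i)=\text{Probe}(z_i,m_1)$ for $1\le i\le J$.
>    - **(b) Otherwise:** set $J=1$. In round 1, set $W_1=\text{Pick}(\text{Pool}(\lceil\ln M\rceil,m_1),\alpha/2,1/M)$. In round 2, pull each arm of $W_1$ exactly $\lceil2\alpha^{-2}\ln(2k/\eta)\rceil$ times, and let $\theta_1$ be the lowest estimate.
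> 3. Let $I$ be the least $i\in\{1,\dots,J\}$ with $\theta_i\ge\theta_0-2\alpha$, or $I=0$ if there is none. Return $\text{Pick}(W_I,\alpha,\eta)$.

**Theorem 3.3 (Correctness and sample complexity of Ladder-k-m).** *Algorithm 2 solves $(k,m,n)$ in at most $r$ rounds. Its expected number of pulls is $O(\epsilon^{-2}(\Phi+\Psi_r+\mathbf 1\{r=2\}\Gamma))$ on every instance. For $r=1$ it is $O(\Psi_1/\epsilon^2)$.*

*Proof.* The bound on rounds follows from Lemma 3.2, since step 2(b) is used only when $r\ge3$.

We first record some facts about Case II. Since $M\le k+L$ and $M\ge10^4(k+b)$, we have $M\le2L$ and $b\le L$. Hence $\Psi_r=N\ell_{r-1}(b)$. Moreover, $M/8\le z_0\le M$, and both $z_1$ and $\lceil\ln M\rceil$ are at most $M/800$. Thus all calls have admissible arguments, $J\le M$, and every $z_i$ is at least $k$.

**Correctness.** In Case I, either $g=m$ and the pool contains every arm, or $g\ge2L$. By (2), $\mu_{(g)}(A)\ge\mu_{(m)}$ with probability at least $1-\delta^2$. Sieve and Pick each lose at most $\alpha$, except with probability $\eta$ each. The mistake probability is at most $\delta^2+2\eta\le\delta$.

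In Case II, either the reference pool contains every arm, or $4z_0\ge4L$. So its $4z_0$-th largest mean is at least $\mu_{(m)}$, except with probability $\eta$. Apply (4) to each probe, and Hoeffding's inequality to the second round of step 2(b). Except with probability $(J+2)\eta$,
$$\theta_0\ge\mu_{(m)}-\alpha\qquad\text{and}\qquad\mu_{(k)}(W_i)\ge\theta_i-\alpha\quad(0\le i\le J).$$
Since $\theta_I\ge\theta_0-2\alpha$, it follows that $\mu_{(k)}(W_I)\ge\mu_{(m)}-4\alpha$. The final Pick loses at most another $\alpha$. The mistake probability is at most $(J+3)\eta\le(2L+3)\delta^4\le\delta$.

**Sample complexity.** We omit the factor $\epsilon^{-2}$.

*Case I.* Here $g=\Theta(M)$ and $|A|=O(N)$, so the cost for $r=1$ is $O(\Psi_1)$.

For $r\ge2$ we have $|A|/w\le\min\{3b,\ln(N/\delta)\}$, so the first term in Lemma 3.2 is $O(\Psi_r)$. If $g=m$, then $\sigma=s$ and the other two terms are $O(\Phi)$. If $g<m$, then $\sigma\ge g/2\ge L$ and they are $O(N)$.

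Pick costs $O(N)$ if $w>2g$, and $O(M\ln(M/\delta))$ if $w=2g$. The latter is $O(k\ln(k/\delta))$ when $M\le2\cdot10^4k$. Otherwise $M=O(b)$ and $M\le2L$, so it is $O(bL)$. By (1), each of these costs is $O(\Phi)$.

*Case II.* The reference probe costs $O(\Psi_r+bL)$ by (3). The final Pick costs $O(L|W_I|)$, because $|W_I|\le8M\le16L$.

Fewer than $m/200$ arms have mean strictly above $\mu_{(m_1)}$. The reference pool has at most $17bz_0$ arms, so it contains at most $0.085z_0$ of them in expectation. It contains $z_0$ or more with probability at most $(0.085e)^{z_0}\le e^{-z_0}$. Together with (4), this gives
$$\Pr\{\theta_0>\mu_{(m_1)}+\alpha\}\le e^{-z_0}+\eta. \tag{5}$$

In step 2(a), equations (2), (4) and (5) show that shortlist $i$ fails the test of step 3 with probability at most $e^{-4z_i}+e^{-z_0}+2\eta\le4e^{-z_i}$. Since $z_J\ge\ln M$,
$$\mathbb E|W_I|\le8z_1+32\sum_{i=1}^{J-1}z_{i+1}e^{-z_i}+32z_0e^{-z_J}=O(k+b+J).$$
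The integers $z_1,\dots,z_J$ increase strictly, so their sum is at most $z_1+\lceil\ln M\rceil^2=O(M)$. By (3), the total expected cost is $O(\Psi_r+kL+JbL)$.

If $r\ge3$, step 2(a) has $J=1$, and this cost is $O(\Phi+\Psi_r)$. If $r=2$ and $J\ge2$, then $z_i\ge e^{z_{i-1}}$ for $2\le i<J$, and $z_{J-1}<\ln M$. Therefore
$$\log^*(k+b)+J-2\le\log^*z_{J-1}\le\log^*M-1,$$
which gives $JbL\le bL+\Gamma$.

In step 2(b) we have $k+b<\ln M$. Its first round costs $O(\ln^3M)=O(L)$, and its second costs $O(kL)$. Except with probability $2/M+\eta$, we have $\theta_1\ge\mu_{(m_1)}-\alpha$. By (5), $\Pr\{I=0\}=O(1/M)$, so $\mathbb E|W_I|=O(k)$. The total is again $O(\Phi+\Psi_r)$. ∎

Theorems 3.1 and 3.3 together prove Theorem 2.1.

**Corollary 3.4.** *We have $T_\infty=\Theta(\Phi/\epsilon^2)$, and $\max\{3,1+\log^*b\}$ rounds attain this order. If $k=1$ and $b\le L\le m-1$, then*
$$\frac{T_1}{T_\infty}=\Theta(L),\qquad\frac{T_2}{T_\infty}=\Theta(\ln b+\log^*L),\qquad\frac{T_r}{T_\infty}=\Theta(\ell_{r-1}(b))\quad(r\ge3).$$

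*Proof.* With the stated number of rounds, $\Psi_r=N\le2\Phi$. In the special case, $M=1+L$, both $\Phi$ and $N$ are $\Theta(bL)$, and $b\le\ln(N/\delta)=\Theta(L)$. Substitute into Theorem 2.1 and use $\log^*(1+b)=O(\ln b)$. ∎

Thus two rounds do not attain the sequential order even when $n=2m$, and $\log^*b-O(1)$ rounds can be necessary.

## 4. Bounds and Algorithms for Infinite Instances

Now arms are drawn independently from an unknown distribution $P$. Draws are free, and arms carry no side information. An arm $a$ is *$[\epsilon,\rho]$-optimal* if $\Pr_{a'\sim P}\{\mu_{a'}>\mu_a+\epsilon\}\le\rho$. The $(k,\rho)$ problem asks for $k$ distinct such arms with probability at least $1-\delta$.

Roy Chaudhuri and Kalyanakrishnan (2019) observed that this problem can be ill-posed when individual arms have large probability. For $k>1$ we therefore assume that each individual arm has probability zero. Different arms may still share a mean. For $k=1$, the distribution $P$ is arbitrary.

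**Theorem 4.1 (Rounds versus samples for $(k,\rho)$).** *Let $0<\rho\le1/3$, $\epsilon\le1/4$ and $\delta\le1/20$. Define $\Psi_r$ and $\Gamma$ using $b=1/\rho$, $M=k+L$ and $N=M/\rho$. The minimax expected sample complexity of $(k,\rho)$ in $r$ rounds is*
$$\Theta\Big(\frac{k\ln(k/\delta)+\Psi_r+\mathbf 1\{r=2\}\,\Gamma}{\epsilon^2}\Big).$$

*Proof.* Suppose $n/m=\Theta(1/\rho)$, the mistake probability is $\delta/2$ or $2\delta$, and $n$ is sufficiently large. Then $\Phi=\Theta(k\ln(k/\delta)+N)$, and $N\le\Psi_r$. Scaling an argument by a constant changes $\ell_j$ by a constant factor and $\log^*$ by an additive constant. So Theorem 2.1 gives the displayed order for these finite problems, and it suffices to reduce in both directions.

**Upper bound.** Let $\mu_\rho=\inf\{x:P(\mu>x)\le\rho\}$. Then $P(\mu\ge\mu_\rho)\ge\rho$, and every arm with mean at least $\mu_\rho-\epsilon$ is $[\epsilon,\rho]$-optimal. Draw $n$ arms and put $m=\lfloor\rho n/2\rfloor$. For large $n$, Chernoff's bound gives $\mu_{(m)}\ge\mu_\rho$ with probability at least $1-\delta/2$. Run Algorithm 2 with mistake probability $\delta/2$. If $k=1$, treat repeated draws as separate arms.

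**Lower bound.** Take an $r$-round algorithm for $(k,\rho)$ with worst-case expected cost $T<\infty$. Given an $n$-armed instance, put $m=\lfloor\rho n\rfloor+1$. Answer each draw with a fresh copy of a uniformly random arm. A copy is $[\epsilon,\rho]$-optimal only if its original is $(\epsilon,m)$-optimal.

We may postpone choosing the original of a copy until that copy is first pulled or returned. At most $T+k$ copies are used in expectation. For any integer $D\ge1$, two used copies therefore share an original with probability at most $(T+k)/D+D^2/n$. This is at most $\delta$ when $D$, and then $n$, is large enough. Returning an arbitrary $k$-set in that event, we solve $(k,m,n)$ in $r$ rounds with mistake probability $2\delta$ and expected cost at most $T$. Theorem 3.1 completes the proof. ∎

**Corollary 4.2.** *For $k=1$, fixed $\rho\le1/3$ and $\delta\to0$, the minimax expected sample complexity is $\Theta_\rho(L^2/\epsilon^2)$ in one round, $\Theta_\rho(L\log^*L/\epsilon^2)$ in two rounds, and $\Theta_\rho(L/\epsilon^2)$ in three or more.*

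For $k=1$ and any $\rho\le1/3$, three rounds already achieve $O(\rho^{-1}\epsilon^{-2}L\,\ell_2(1/\rho))$. This improves on the fully sequential bound of Gong and Sellke (2023).

## 5. Conclusion

We have determined, up to absolute constants, how the expected cost of finding $k$ of the best $m$ arms depends on the number of rounds. The number of rounds needed to reach the sequential optimum is bounded in terms of $n/m$ alone. With exactly two rounds an additional $\log^*$ term appears, because the first round must prepare for unlucky draws at many scales.

The range $m>n/2$ and instance-dependent trade-offs are not covered here. We have not optimised the constants or evaluated the algorithm empirically.

## Appendix A. Proof of the Lower Bound (Theorem 3.1)

### A.1 Bandit Instances

For a set $G$ of arms, let $\Pr_G$ and $\mathbb E_G$ refer to the Bernoulli instance with mean $\frac12+\epsilon$ on $G$ (the *good* arms) and $\frac12-\epsilon$ elsewhere (the *bad* arms). If $|G|\ge m$, an output $S$ is correct exactly when $S\subseteq G$. We write $G+i$ for $G\cup\{i\}$.

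In either direction, the chi-squared divergence between the two reward laws is
$$\chi=\frac{16\epsilon^2}{1-4\epsilon^2}=\Theta(\epsilon^2),$$
and the Kullback–Leibler divergence is at most $\chi$.

Fix an algorithm that solves the problem. The *load* $x_i$ of arm $i$ is $\chi$ times its number of pulls. Let $X$ be $\chi$ times the worst-case expected number of pulls, which we may assume is finite. We must bound $X$ from below.

### A.2 The Term $\Phi$

We use Lemma 1 of Kaufmann et al. (2016). Let $\nu,\nu'$ be instances whose corresponding arms are mutually absolutely continuous, and let $E$ be an event determined by an almost surely finite run. Then
$$\sum_i\mathbb E_\nu[\text{pulls of }i]\,\mathrm{KL}(\nu_i,\nu_i')\ge\mathrm{kl}\big(\Pr\nolimits_\nu E,\Pr\nolimits_{\nu'}E\big),$$
where $\mathrm{kl}$ is binary relative entropy.

Give $k-1$ arms constant reward 1, and make the rest bad. Among the rest, form $\lfloor(n-k+1)/s\rfloor\ge2$ disjoint blocks of size $s$. Let $i^*$ be the lowest-indexed returned arm outside the $k-1$ special arms. All blocks but at most one contain $i^*$ with probability at most $1/2$, and there are at least $n/(6s)$ such blocks.

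If one such block is made good, it must contain $i^*$ with probability at least $1-\delta$. Its expected load in the original instance is therefore at least $\frac12\ln\frac1{4\delta}\ge L/6$. Summing over blocks gives $X\ge nL/(36s)$.

Next, let $G$ be a uniform $m$-set and let $i$ be uniform outside $G$. Then $G+i$ is a uniform $(m+1)$-set, and $i$ is uniform within it. For events $E(G,i)$, let $u$ and $v$ be the averages of $\Pr_GE(G,i)$ and $\Pr_{G+i}E(G,i)$. The cited lemma and the convexity of $\mathrm{kl}$ give
$$X\ge(n-m)\,\mathrm{kl}(u,v),\qquad X\ge(m+1)\,\mathrm{kl}(v,u).$$

Take $E(G,i)=\{S\setminus G=\{i\}\}$. Then $u\le\frac\delta{n-m}\le\frac{2\delta}{m+1}$ and $v\ge\frac{0.9k}{m+1}$, so $v/u\ge0.45k/\delta\ge4.5$. Consequently
$$\mathrm{kl}(v,u)\ge v\Big(\ln\frac vu-1\Big)\ge\frac v5\ln\frac k\delta,\qquad \mathrm{kl}(u,v)\ge\frac{(v-u)^2}{2v}\ge\frac v4 .$$
Hence $X=\Omega(k\ln(k/\delta))$ and $X=\Omega(nk/(m+1))$. If $s\ge(m+1)/4$, the second bound is $\Omega(n\ln\frac{m+1}s)$.

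If $s<(m+1)/4$, take $E(G,i)=\{S\subseteq G\}$ instead. Now $u\ge0.9$. Also $v\le s/(m+1)$, because a $k$-subset of an $(m+1)$-set omits exactly $s$ elements. Thus
$$\mathrm{kl}(u,v)\ge0.9\ln\frac{m+1}s-\ln2\ge0.4\ln\frac{m+1}s .$$
Together these bounds prove $X=\Omega(\Phi)$.

### A.3 Bounding the Error Probability

From now on the algorithm has $r$ rounds. If $n<120$, then $\Psi_r+\Gamma=O(L)$ and Section A.2 suffices. So assume $n\ge120$, and set
$$\bar m=\max\{m,60\},\qquad p=\frac{3\bar m}{2n}.$$
Then $p\le3/4$ and $pb\le90$. Put each arm in $G$ independently with probability $p$. Write $\pi$ for the law of $G$, and $\Pr,\mathbb E$ for the joint law of $G$ and the run. Chernoff's bound shows that the event $D=\{|G|>m,\ S\subseteq G\}$ satisfies
$$\Pr(D^c)\le\delta+e^{-\bar m/12}. \tag{6}$$

Let $\mathcal F_j$ be generated by the seed and the first $j$ rounds. Let $x_i(j)$ be the load of arm $i$ after round $j$. It is $\mathcal F_{j-1}$-measurable. Let $\Lambda_i(j)$ be the likelihood ratio, good against bad, of the rewards of arm $i$ up to that point. For $i\notin G$, it is the density of $\Pr_{G+i}$ with respect to $\Pr_G$ on $\mathcal F_j$.

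**Lemma A.1.** *For $i\notin G$, $j\le r$ and $\tau>0$,*
$$\mathbb E_G\big[(\Lambda_i(j)-1)^2;\ x_i(j)\le\tau\big]\le2e^{2\tau}\,\mathbb E_Gx_i .$$

*Proof.* Reveal the pulls one at a time, and let $\Lambda$ and $x$ be the current likelihood ratio and load of arm $i$. A pull of $i$ adds $\chi$ to $x$ and multiplies $\Lambda$ by an independent factor with mean 1 and variance $\chi$. The conditional mean of the new $(\Lambda-1)^2$ is
$$(\Lambda-1)^2+\chi\Lambda^2\le(1+2\chi)(\Lambda-1)^2+2\chi .$$
So $(\Lambda-1)^2e^{-2x}-2x$ is a supermartingale started at zero. Optional stopping at bounded times and Fatou's lemma give $\mathbb E_G[(\Lambda_i(j)-1)^2e^{-2x_i(j)}]\le2\mathbb E_Gx_i$. ∎

The next lemma shows that a correct algorithm rarely returns lightly sampled arms.

**Lemma A.2.** *Let $Z_\tau=\mathbf 1_D\cdot|\{i\in S:x_i\le\tau\}|$. Then $\mathbb EZ_\tau\le3\delta+6pe^\tau\sqrt{\delta X}$.*

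*Proof.* For $i\notin G$, let $E_{G,i}=\{S\setminus G=\{i\},\ x_i\le\tau\}$. Removing the counted arm from the good set gives
$$\mathbb EZ_\tau=\frac p{1-p}\sum_{|G|\ge m}\pi(G)\sum_{i\notin G}\mathbb E_G[\Lambda_i(r);E_{G,i}].$$
For fixed $G$, the events $E_{G,i}$ are disjoint mistakes, so their probabilities sum to at most $\delta$. Write $\Lambda_i=1+(\Lambda_i-1)$. By Cauchy–Schwarz and Lemma A.1, the inner sum is at most $\delta+e^\tau\sqrt{2\delta X}$. Finally, $p/(1-p)\le4p\le3$. ∎

In the other direction, few rounds make it hard to concentrate samples on good arms.

**Lemma A.3.** *Let $\tau_1\ge1$ and $\tau_{j+1}=e^{4\tau_j}$. Let $K_i$ be the event that $x_i(j)>\tau_j$ for some $j\le r$, and let $Y=\sum_{i\in G}\mathbf 1_{K_i}$. Then:*

1. *$\mathbb EY\le12pX/\tau_1$.*
2. *If $r=1$ or $p\tau_r\le1$, then $\Pr\{Y=0\}\ge\exp(-9pX/\tau_1)$.*

*Proof.* Fix $G$ and $i\notin G$, and put $y=\mathbb E_Gx_i$. Let $F_j$ be the event that $j$ is the first index with $x_i(j)>\tau_j$. Then $F_j\in\mathcal F_{j-1}$ and $\Pr_GF_j\le y/\tau_j$. The event $F_1$ depends only on the seed, so $\Pr_{G+i}F_1\le y/\tau_1$.

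For $j\ge2$ we have $x_i(j-1)\le\tau_{j-1}$ on $F_j$. Cauchy–Schwarz and Lemma A.1 give
$$\Pr\nolimits_{G+i}F_j=\mathbb E_G[\Lambda_i(j-1);F_j]\le\frac y{\tau_j}+\sqrt{2e^{2\tau_{j-1}}y\cdot\frac y{\tau_j}}\le2ye^{-\tau_{j-1}} .$$
Since $\tau_{j+1}\ge\tau_j+1$, we have $\sum_{j\ge1}e^{-\tau_j}\le1/\tau_1$. Therefore
$$\Pr\nolimits_{G+i}K_i\le3\,\mathbb E_Gx_i/\tau_1 . \tag{7}$$
Multiply by $\pi(G+i)\le4p\,\pi(G)$ and sum over $G$ and $i\notin G$. This proves the first claim.

For the second claim, put $V_i=\Lambda_i(r-1)\mathbf 1_{K_i^c}$. Each $K_i$ belongs to $\mathcal F_{r-1}$, so
$$\Pr\{Y=0\}=\sum_G\pi(G)\,\mathbb E_\emptyset\prod_{i\in G}V_i=\mathbb E_\emptyset\prod_i\big(1+p(V_i-1)\big). \tag{8}$$
Let $y_i=\mathbb E_\emptyset x_i$. By (7), $\mathbb E_\emptyset(1-V_i)=\Pr_{\{i\}}K_i\le3y_i/\tau_1$. For $r\ge2$, Markov's inequality and Lemma A.1 give
$$p\,\mathbb E_\emptyset(V_i-1)^2\le p\Pr\nolimits_\emptyset K_i+2pe^{2\tau_{r-1}}y_i\le3y_i/\tau_1,$$
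where we used $pe^{2\tau_{r-1}}\le e^{-2\tau_{r-1}}\le1/\tau_1$. For $r=1$ the same final bound holds, because $\Lambda_i(0)=1$.

Apply Jensen's inequality to (8), and use $\ln(1+z)\ge z-2z^2$ for $z\ge-3/4$. We obtain
$$\ln\Pr\{Y=0\}\ge-\sum_i\frac{3py_i+6py_i}{\tau_1}\ge-\frac{9pX}{\tau_1}.\qquad∎$$

### A.4 The Term $\Psi_r$

Let $R=\ln(N/\delta)$ if $r=1$, and $R=\min\{b,\ln(N/\delta)\}$ otherwise. Put $t=\ell_{r-1}(R)$, so that $\Psi_r=Nt$. If $t<100$, then (1) and Section A.2 suffice. So let $t\ge100$, and suppose for a contradiction that $X\le\gamma Nt$ for a small absolute constant $\gamma$. Below, $C$ denotes absolute constants independent of $\gamma$.

Set $\tau_1=t/100$. Since $e^{u/25}\le e^u/100$ for $u\ge100$, induction gives $\tau_j\le\ell_{r-j}(R)/100$. In particular $\tau_r\le R/100$, and so $p\tau_r\le1$ when $r\ge2$. Also $pX/\tau_1\le9000\gamma M$. Lemma A.3 yields
$$\mathbb EY\le C\gamma M,\qquad\Pr\{Y=0\}\ge e^{-C\gamma M}. \tag{9}$$

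Write $\xi=N/\delta$. Then $e^{\tau_r}\le\xi^{0.01}$ and $\delta p^2X\le8100\gamma M^2(\ln\xi)/\xi$. Since $\xi\ge1/\delta$, Lemma A.2 yields
$$\mathbb EZ_{\tau_r}\le3\delta+C\sqrt\gamma\,M\delta^{0.4}. \tag{10}$$

**Case $k\ge L$.** Here $M\le2k$. We always have $Z_{\tau_r}\ge k\mathbf 1_D-Y$. By (6) and (9), $\mathbb EZ_{\tau_r}\ge(0.89-C\gamma)k$. By (10), $\mathbb EZ_{\tau_r}\le(0.3+C\sqrt\gamma)k$. These bounds are incompatible for small $\gamma$.

**Case $k<L$.** Here $M\le2L$. On $D\cap\{Y=0\}$ we have $Z_{\tau_r}\ge1$. By (6) and (10),
$$\Pr\{Y=0\}\le4\delta+C\sqrt\gamma\,L\delta^{0.4}+e^{-\bar m/12}.$$
Now $4\delta\le0.51\,\delta^{0.1}$, $L\delta^{0.3}=O(1)$, and $\delta^{0.1}\le e^{-M/20}$. Since $\bar m\ge\max\{60,M\}$, we also have $e^{-\bar m/12}\le e^{-2}e^{-M/20}$. Hence
$$\Pr\{Y=0\}\le(0.65+C\sqrt\gamma)\,e^{-M/20},$$
which contradicts (9) for small $\gamma$.

This proves $X=\Omega(\Psi_r)$, with a constant independent of $r$.

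### A.5 The Term $\Gamma$

Let $r=2$ and $\Delta=\log^*M-\log^*(k+b)$. Since $bL\le\Phi$, we may assume that $\Delta$ exceeds a large absolute constant. Then $M$ is large and $M\ge2k$. It follows that $M\le2L$, that $L$ and $m$ are large, and that $p=3/(2b)$. Suppose for a contradiction that $X\le\gamma bL\Delta$ with $\gamma=10^{-3}$.

**Choosing a neglected range of ranks.** Put $a_0=\lceil b\Delta\rceil$, $a_{j+1}=16^{a_j}$, and $J=\lfloor\Delta/3\rfloor\ge\Delta/4$. We have $a_0\le e^{\max\{b,\Delta\}}$, and $16^a\le e^{e^a}$ for $a\ge2$. Hence
$$\log^*a_J\le\log^*b+\log^*\Delta+1+2J\le\log^*M-2 .$$
Thus $a_J\le\ln M$, and $X\le\gamma a_0L\le L^2$.

Write $y_i=x_i(1)$ and $\Lambda_i=\Lambda_i(1)$. Rank the arms by decreasing $y_i$, breaking ties by index. The loads $y_i$ and this ranking depend only on the seed. For some fixed $j<J$, the ranks in $(a_j,a_{j+1}]$ have expected total first-round load at most $X/J\le4\gamma bL$.

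Put $a=a_j$ and $a'=a_{j+1}$. Let $I_1,I_2,I_3$ be the sets of arms with ranks in $[1,a]$, $(a,a']$ and $(a',n]$ respectively.

Let $Q$ be $\Pr$ conditioned on $G\cap I_1=\emptyset$. Given any seed, this event has the same probability $(1-p)^a\ge4^{-a}$. So $Q\le4^a\Pr$, and the law of the seed is unchanged under $Q$. Given the seed, the arms outside $I_1$ are still good independently with probability $p$.

**Typical behaviour under $Q$.** Set $\tau=L/8$ and $H=\{i:x_i>\tau\}$. Since there are only two rounds, $H$ is $\mathcal F_1$-measurable. Put
$$h=a4^a,\qquad \bar y=10X/a',\qquad v=400L^2e^{\bar y}.$$
Note that $h\le a'\le\ln M$. We claim that, with $Q$-probability at least $1/2$, all of the following hold:

1. $|H|\le h$;
2. $|G|>5m/4$;
3. $\sum_{i\in I_2}\ln(1+3\Lambda_i)\le14a'+60\gamma L$;
4. $\sum_iy_i\le10X$;
5. $\Lambda_i\le v$ for all $i\in I_3$.

For event 1, $\mathbb E_Q|H|\le4^aX/\tau\le8\gamma h$, so it fails with probability at most $0.1$. Event 2 fails with probability at most $4^ae^{-m/48}\le(\ln m)e^{-m/48}\le0.1$, by Chernoff's bound.

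For event 3, condition on the seed. The mean of $\Lambda_i$ is 1 for a bad arm and at most $e^{y_i}$ for a good arm. By Jensen's inequality, the conditional mean of $\ln(1+3\Lambda_i)$ is at most $\ln4+py_i$. The sum over $I_2$ thus has mean at most $a'\ln4+6\gamma L$. By Markov's inequality, events 3 and 4 each fail with probability at most $0.1$.

For event 5, fix a seed satisfying event 4, so that $y_i\le\bar y$ on $I_3$. When $\Lambda_i>v$ we have $1\le\Lambda_i\le4(\Lambda_i-1)^2/v$. Whether $i$ is good or bad, the probability that $\Lambda_i>v$ is therefore at most
$$\mathbb E_{\rm bad}[\Lambda_i;\Lambda_i>v]\le\frac4v(e^{y_i}-1)\le\frac{4y_ie^{\bar y}}v .$$
The sum over $I_3$ is at most $40X/(400L^2)\le0.1$. This proves the claim.

**Missing every good arm.** Under $Q$, given $\mathcal F_1$, the arms outside $I_1$ are good independently, with odds $p\Lambda_i/(1-p)\le3\Lambda_i$. Hence
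$$q:=Q(G\cap H=\emptyset\mid\mathcal F_1)\ge\prod_{i\in H\setminus I_1}(1+3\Lambda_i)^{-1}.$$
We have $h\bar y\le10\gamma La^24^{-a}\le10\gamma L$. So on events 1–5,
$$\ln\frac1q\le14a'+60\gamma L+h\ln(4v)\le70\gamma L+O(\ln^2L).$$
On the same events $|G\setminus H|>m$, because $h\le\ln m\le m/4$.

The sets $G\cap H$ and $G\setminus H$ are conditionally independent given $\mathcal F_1$. Therefore, for large $L$,
$$\Pr\{G\cap H=\emptyset,\ |G|>m\}\ge4^{-a}\,\mathbb E_Q\big[q\,\mathbf 1\{|G\setminus H|>m\}\big]\ge e^{-0.07L-O(\ln^2L)}\ge e^{-L/8}.$$

On this event, either the algorithm makes a mistake or $Z_\tau\ge1$. By Lemma A.2, its probability is at most
$$4\delta+6e^\tau\sqrt{\delta X}\le4e^{-L}+6Le^{-3L/8}<e^{-L/8}.$$
This contradiction proves $X=\Omega(\Gamma)$ and completes the proof of Theorem 3.1. ∎

## Appendix B. Analysis of Sieve (Lemma 3.2)

Since $\exp(\ell_{i+1}(x))\ge\ell_i(x)$, we have $\lambda_j\ge a_0/w$. The procedure therefore stops within $j$ rounds.

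**Correctness.** Put $g_0=g$ and $v_0=\mu_{(g)}(A)$, and define
$$g_i=g_{i-1}-(d_i-1),\qquad v_i=v_{i-1}-\alpha_i .$$
Every partial sum of the integers $d_i-1$ is less than $\sigma$, so $g_i\ge h$. Also $v_i\ge v_0-\alpha$. We show by induction that $A_i$ contains $g_i$ arms with mean at least $v_i$, unless one of the failure events below occurs.

Suppose this holds for $i-1$, and mark $g_{i-1}$ such arms. Conditionally on the past, consider two failure events in round $i$.

- At least $d_i$ marked arms are underestimated by more than $\alpha_i/2$. This has probability at most $(eg/d_i)^{d_i}e^{-t_id_i}\le\eta2^{-i-1}$.
- At least $u=\lceil a_i/8\rceil$ arms are overestimated by more than $\alpha_i/2$. Since $u\ge g/4\ge d_i/4$, this has probability at most $(ea_{i-1}/u)^ue^{-t_iu}\le\eta2^{-i-1}$.

If neither occurs, at least $g_i$ marked arms have estimates of at least $v_{i-1}-\alpha_i/2$. If all of these arms are kept, the induction step is complete. Otherwise every kept arm has an estimate at least that large. Then more than $7a_i/8\ge g$ kept arms have mean at least $v_i$, which again completes the step.

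The failure probabilities sum to at most $\eta$. Outside the failure events, $\mu_{(h)}(W)\ge v_0-\alpha$. In the last round at least $h$ estimates are at least $v_0-\alpha$, so $\theta\ge v_0-\alpha$. The $h$ arms with the highest estimates lie in $W$, and fewer than $w/8$ of them are overestimated by more than $\alpha$. This gives the remaining claim.

**Sample complexity.** Let $t_0=1+\ln(g/\sigma)+L/\sigma$. Since $\ln(a_{i-1}/a_i)\le i\ln32+\lambda_{i-1}$, we have
$$t_i\le\lambda_{i-1}+O(2^it_0).$$
Round 1 therefore costs $O(a_0(\lambda_0+t_0)/\alpha^2)$ pulls.

If a round $i\ge2$ takes place, then $a_{i-1}>w$, so $a_{i-1}\le2a_0/(32^{i-1}\lambda_{i-1})$. That round costs
$$O(a_{i-1}4^it_i/\alpha^2)=O(4^{-i}a_0t_0/\alpha^2)$$
pulls. Summing over $i$ and using $\lambda_0\ge1$ proves the bound. ∎
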